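# Detecting Strong Ties in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotabi, Kamath, Kleinberg and Sharma found that small motifs identify the strong ties of a social network, and they explained this in models with one or two random partitions into communities. We ask what can be detected when the strong ties follow no model at all. They form an arbitrary unknown graph, random weak ties are added, and only the unlabeled union is observed.

We give an exact answer. Strong ties can be extracted until the missed ones avoid a given kind of structure precisely when the absence of that structure can be certified in a denser random graph. The best false discovery rate is the odds ratio of the two densities. This holds for every monotone structure, with or without a polynomial bound on running time, and it yields a general reduction from approximate planted subgraph recovery to refutation. It also shows that the log-density threshold, recently reached for disjoint random communities, can be reached for strong ties in all node sets at once, whatever their sizes, overlaps and wiring.

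## 1. Introduction

A social platform typically sees a large graph of connections, of which only a few are close relationships. Rotabi et al. [24] showed on Twitter data that these strong ties can be found from structure alone, and that squares are a valuable addition to triangles. They supported this by computing expected motif counts in two planted models. They then asked which relationships between the large graph and the strong-tie graph make detection possible.

Planted models answer this question for one distribution at a time. Real strong ties come from families, workplaces and schools, which differ in size and overlap unpredictably. We therefore keep the randomness of the weak ties and drop every assumption on the strong ones.

**Strong ties without a model.** No algorithm can now find every strong tie, because some of them may look just like noise. We ask instead that the declared ties be mostly strong, and that the missed ties be unstructured. For example, the missed ties might be required to contain few squares, or no cohesive core, or no dense community.

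The difficulty is that a motif is no longer evidence for its own edges. If the strong ties join most pairs of nodes by paths of length three, then most weak ties lie in squares. The strong ties may also be a vanishing fraction of all edges, so an error bound proportional to the size of the network says nothing.

**An exact law for precision.** To *refute* a structure is to certify that a given random graph does not contain it. We prove that strong tie detection and refutation are equivalent (Theorem 2). Suppose weak ties have density $r=o(1)$, and the structure can be refuted up to density $Cr$ but no further, where $C>1$. Then the best possible precision is

$$1-\frac1C .$$

The reduction uses the refuter as a black box, and it also controls precision at individual nodes (Theorem 1). The structure need not even be chosen in advance. A single algorithm handles every structure that can be refuted within a given time bound (Theorem 3).

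**What larger motifs achieve.** Suppose weak ties have average degree $n^{\beta}$. For any $\zeta>0$, we obtain precision $1-o(1)$ in polynomial time while missing only $O(|U|^{1+\beta+\zeta})$ strong ties in every node set $U$ (Theorem 5). Under the planted dense subgraph conjecture, the exponent $1+\beta$ is optimal for sets of size up to $\sqrt n$. A second algorithm reaches this bound using only motifs of bounded size, even if an adversary deletes weak ties after seeing the graph (Theorem 4).

After discussing related work, we define the task and the two algorithms, and then prove their guarantees.

## 2. Related Work

Our work draws on three areas: (a) recovery of planted structure, (b) the relation between recovery and refutation, and (c) sequential prediction.

Ding et al. [11] found the statistical threshold for recovering strong ties that form a hidden ring lattice. General planted subgraphs are studied in [15, 20], where the shape is known and its location is hidden. Arora et al. [3] recover overlapping communities under assumptions on their density and overlap.

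The log-density threshold is due to Bhaskara et al. [5], who use it to find a dense subgraph in a worst-case graph. Chin et al. [8] proposed the corresponding threshold for block models with more than $\sqrt n$ communities, and Carpentier, Giraud and Verzelen [7] reached it by counting motifs. Their communities are disjoint, of equal expected size and internally random. In that model they obtain more than we do, namely the exact partition, with only logarithmic slack at rational exponents. We reach the same exponent for labeling ties, with no assumption on the communities.

Recovery and refutation in random graphs are usually analyzed separately [6, 19]. For planted coloring, Kothari et al. [19] note that they know of no reduction in either direction. For a fixed planted distribution, the two thresholds are believed to differ in some cases [4]. Anderson, Manohar and Xu [2] give a common framework for search and refutation in constraint satisfaction.

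The closest precedents for our equivalence are those of Vadhan [25] and Kothari and Livni [18] between learning and refutation. These concern independent labeled examples and lose polynomial factors in the sample size. We have one unlabeled graph, measure errors relative to the number of discoveries, and lose no constant factor in density.

Our first algorithm uses several known devices. These are Yao's hybrid argument [27], random completion of the unread input [12, 23], and the cancellation of opposing bets in defensive forecasting [26]. Keeping one account per node is in the spirit of multicalibration [14]. Our second algorithm borrows the notions of spread and fragments from the study of thresholds [13].

## 3. Methods

### 3.1 Prediction Task

We identify graphs on $n$ nodes with their edge sets, and list the pairs of nodes as $e_1,\dots,e_N$. The strong ties are an arbitrary fixed graph $S$. The weak ties are a random graph $W$ satisfying

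$$\Pr\big[e_t\in W \,\big|\, W\cap\{e_1,\dots,e_{t-1}\}\big]\le r_t \qquad (1\le t\le N), \tag{1}$$

for given rates $r_t\in(0,1)$. The law of $W$ may depend on $S$. Unequal rates allow for heavy-tailed degrees or geography. Both planted models of [24] satisfy (1) once we condition on their communities and strong ties.

An algorithm sees $G=S\cup W$ and the rates, and declares a set $D\subseteq G$ to be strong. Its false discoveries are $F=D\setminus S$, and its missed ties are $S\setminus D$. We write $D_v$ and $F_v$ for the edges of $D$ and $F$ at node $v$. We ignore the rounding of real parameters.

For a *level* $\varepsilon\in(0,1]$, define $q_t$ and $o_t$ by

$$o_t=\frac{q_t}{1-q_t}=\frac1\varepsilon\cdot\frac{r_t}{1-r_t}.$$

The *reference graph* $R_\varepsilon$ contains each $e_t$ independently with probability $q_t$. In a sparse network, $q_t\approx r_t/\varepsilon$.

Let $\mathcal P$ be a graph property that is closed under deleting edges. We think of its members as the unstructured graphs.

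- A **detector** for $\mathcal P$ at level $\varepsilon$ is an algorithm such that, uniformly over all $S$ and all $W$ satisfying (1),
$$\mathbb E|F|\le\varepsilon\,\mathbb E|D|+o(1)\quad\text{and}\quad \Pr[S\setminus D\in\mathcal P]=1-o(1).$$
- A **refuter** for $\mathcal P$ at level $\varepsilon$ is an algorithm that accepts $R_\varepsilon$ with probability $1-o(1)$. For large $n$, it must reject every graph outside $\mathcal P$ with probability at least $1/2$.

Thus a detector at level $\varepsilon$ has precision $1-\varepsilon$, measured as a ratio of expectations.

### 3.2 Prediction Algorithms

**Sweep.** A *score* is a possibly randomized procedure $f$ from graphs to $[0,B]$ with $\mathbb E f(R_\varepsilon)\le1$. A motif count divided by its mean is one example. Scores need not be monotone.

The algorithm takes a score and parameters $\eta\in(0,1]$ and $K\ge1$. Put

$$\theta=\frac{\eta}{8}\Big(1-\max_t q_t\Big).$$

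It keeps a global account $\Psi_*$, initially $K$, and an account $\Psi_v$ for each node, initially $1/n$. It reads the indicators $x_t=\mathbf 1[e_t\in G]$ in order, and builds a graph $Y$ with indicators $y_t$. At the pair $e_t=uv$ it does the following.

1. Let
$$\Delta_t=\mathbb E\big[f(y_1,\dots,y_{t-1},1,R_{>t})-f(y_1,\dots,y_{t-1},0,R_{>t})\big],$$
where $R_{>t}$ is a fresh reference graph on the later pairs. Compute an average $\hat\Delta_t$ of $\lceil (BN)^2\rceil$ independent samples of this difference.
2. If $\hat\Delta_t\le0$, set $y_t=1$ and move to the next pair.
3. Otherwise, *mark* $e_t$ with probability
$$\pi_t=\frac{\hat\Delta_t}{\hat\Delta_t+b_t},\qquad\text{where } b_t=\frac{\theta(\Psi_*+\Psi_u+\Psi_v)}{1-q_t}.$$
4. If $e_t$ is unmarked, set $y_t=x_t$. If it is marked, draw $y_t\sim\mathrm{Bernoulli}(q_t)$ afresh. Then multiply $\Psi_*,\Psi_u,\Psi_v$ by $1-\theta$ if $x_t=1$, and by $1+\theta o_t$ if $x_t=0$.

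The output $D$ is the set of marked pairs that are edges of $G$.

A pair is marked before $x_t$ is consulted, so a weak tie is declared only if it lands on a pair that was already marked. Marks that hit edges make later marks more likely, and marks that miss make them less likely. The algorithm makes $O(B^2N^3+N)$ calls to $f$.

**Peel.** This algorithm takes a density $q>0$ and a nonempty family $\mathcal H$ of motifs. Each motif is a set of between $1$ and $k$ pairs. For a set of pairs $J$, put

$$\lambda_J=\sum_{H\in\mathcal H,\ H\supseteq J}q^{|H\setminus J|},\qquad \mu=\lambda_\emptyset .$$

So $\mu$ is the expected number of motifs in $G(n,q)$.

Start with $X=G$. While $X$ contains more than $\mu$ motifs, sample a nonempty $J\subseteq X$ with probability proportional to $\lambda_J$, and move $J$ from $X$ to $D$. The running time is polynomial in $n$, $|\mathcal H|$ and $2^k$.

## 4. Theoretical Analysis

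### 4.1 Performance of Sweep

**Theorem 1.** *For every score $f$, every $S$ and every $W$ satisfying (1), Sweep has the following guarantees.*

*(a) $G\setminus D\subseteq Y$ and $\mathbb E f(Y)\le K+3$.*

*(b) $\mathbb E|F|\le(1+\eta)\varepsilon\,\mathbb E|D|+5/(\theta K)$.*

*(c) For each $z>1$, the inequality*

$$|F|\le(1+\eta)\varepsilon|D|+\frac3\theta\ln z$$

*fails with probability at most $5/z$. The expected number of nodes $v$ at which the same inequality fails for $F_v$ and $D_v$ is at most $5Kn/z$.*

We use three lemmas. In their statements, $\Psi_a$ is the final value of account $a$ and $\psi_a$ is its initial value. The pairs *of* account $*$ are all pairs, and those of account $v$ are the pairs containing $v$. Accounts stay positive throughout.

**Lemma 1.** *For every fixed input $G$, we have $\mathbb E\big[f(Y)+\sum_a\Psi_a\big]\le K+3$.*

*Proof.* Let $\Phi_t$ be the mean of $f(y_1,\dots,y_t,R_{>t})$ over $R_{>t}$ and the coins of $f$. Then $\Phi_0\le1$, $\mathbb E\Phi_N=\mathbb E f(Y)$, and

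$$\Phi_t-\Phi_{t-1}=\Delta_t(y_t-q_t).$$

We track the sum of $\Phi_t$ and all accounts, which starts at no more than $K+2$. Condition on the steps before $t$ and on $\hat\Delta_t$. There are two cases.

**The estimate is not positive:** The sum changes by $\Delta_t(1-q_t)\le|\Delta_t-\hat\Delta_t|$.

**The estimate is positive:** If $e_t$ is unmarked, the sum changes by $\Delta_t(x_t-q_t)$. If it is marked, the expected change in $\Phi$ is zero. For both values of $x_t$, the multiplier in step 4 equals $1-\theta(x_t-q_t)/(1-q_t)$, so the accounts change by $-b_t(x_t-q_t)$ in total. Since $\pi_tb_t=(1-\pi_t)\hat\Delta_t$, the expected change in the sum is

$$\big((1-\pi_t)\Delta_t-\pi_tb_t\big)(x_t-q_t)=(1-\pi_t)(\Delta_t-\hat\Delta_t)(x_t-q_t)\le|\Delta_t-\hat\Delta_t|.$$

Each sample in step 1 has variance at most $B^2$, so $\mathbb E|\Delta_t-\hat\Delta_t|\le1/N$. Summing over the $N$ steps proves the lemma. ∎

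Next define $M_a$ as a product over the marked pairs $e_t\notin S$ of account $a$. The factor is $1+\theta$ if $x_t=1$, and $1-\varepsilon\theta o_t$ if $x_t=0$. All factors are positive, because $\theta o_t\le\eta/8$.

**Lemma 2.** *$\mathbb E M_a\le1$.*

*Proof.* Condition on all of the algorithm's coins and on $W\cap\{e_1,\dots,e_{t-1}\}$. This determines the earlier factors and whether $e_t$ is marked. If $e_t\notin S$, then $x_t=1$ with some conditional probability $p\le r_t$. As $\varepsilon o_t=r_t/(1-r_t)$, the factor at $e_t$, if there is one, has mean

$$1+\theta\Big(p-(1-p)\frac{r_t}{1-r_t}\Big)\le1.$$

The partial products therefore form a supermartingale. ∎

Put $\tau=\eta/8$ and $\chi=(1+\tau)/(1-\tau)$.

**Lemma 3.** *In every run and for every account $a$, writing $D_*=D$ and $F_*=F$,*

$$|F_a|\le(1+\eta)\varepsilon|D_a|+\frac{1+\tau}{\theta}\Big(\varepsilon\chi\ln\frac{\Psi_a}{\psi_a}+\ln M_a\Big).$$

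*Proof.* Let $O_a$ be the sum of $o_t$ over the marked pairs of $a$ that are not edges of $G$. None of these pairs is in $S$. For $0\le s\le\tau$ we have $\ln(1+s)\ge s/(1+\tau)$ and $\ln(1-s)\ge-s/(1-\tau)$. Both $\theta$ and $\theta o_t$ are at most $\tau$, so

$$\ln\frac{\Psi_a}{\psi_a}\ge\frac{\theta O_a}{1+\tau}-\frac{\theta|D_a|}{1-\tau},\qquad \ln M_a\ge\frac{\theta|F_a|}{1+\tau}-\frac{\varepsilon\theta O_a}{1-\tau}.$$

Add $\varepsilon\chi$ times the first inequality to the second. The terms in $O_a$ cancel, which gives the claim with $\chi^2$ in place of $1+\eta$. Finally, $\chi^2=1+4\tau/(1-\tau)^2\le1+\eta$. ∎

*Proof of Theorem 1.* Every unmarked edge of $G$ gets $y_t=1$. Together with Lemma 1, this gives (a).

By Lemmas 1 and 2 and Jensen's inequality, $\mathbb E\ln(\Psi_*/K)\le3/K$ and $\mathbb E\ln M_*\le0$. Taking expectations in Lemma 3 gives (b), since $3(1+\tau)\chi\le5$.

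For (c), note that $(1+\tau)(1+\chi)\le3$. The inequality for account $a$ therefore holds unless $\Psi_a/\psi_a>z$ or $M_a>z$. By Markov's inequality, this has probability at most $4/z+1/z$ for the global account. Summed over the node accounts, the probabilities total at most $n(K+3)/z+n/z\le5Kn/z$. ∎

### 4.2 Detection and Refutation

In this subsection we assume that all $r_t\le1/2$.

**Theorem 2.** *Let $\mathcal P$ be closed under deleting edges, and fix $0<\varepsilon<\varepsilon'\le1$.*

*(a) A refuter for $\mathcal P$ at level $\varepsilon$ yields a detector at level $\varepsilon'$.*

*(b) A detector for $\mathcal P$ at level $\varepsilon$ yields a refuter at level $\varepsilon'$.*

*Both reductions are black-box and take polynomial time. Hence the infimum of the achievable levels is the same for the two tasks, both among polynomial-time algorithms and among all algorithms.*

*Proof.* **From refutation to detection:** Let $\delta=o(1)$ be the probability that the refuter rejects $R_\varepsilon$. Run it on $n^3$ independent reference graphs, and let $\hat\delta$ be the rejection frequency plus $1/n$. By Hoeffding's inequality,

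$$\delta\le\hat\delta\le\delta+2/n$$

except with probability $2e^{-2n}$. The exceptional event changes every probability and expected edge count by $o(1)$, so we condition on a value of $\hat\delta$ in this range.

Run Sweep with

$$f=\mathbf 1[\text{the refuter rejects}]/\hat\delta,\qquad B=n,\qquad K=\lceil\hat\delta^{-1/2}\rceil,$$

and a constant $\eta$ such that $(1+\eta)\varepsilon\le\varepsilon'$. Since $q_t\le1/(1+\varepsilon)$, the parameter $\theta$ is bounded away from zero. Also $K\to\infty$. So Theorem 1(b) gives $\mathbb E|F|\le\varepsilon'\,\mathbb E|D|+o(1)$.

By Theorem 1(a), the refuter rejects $Y$ with probability at most $\hat\delta(K+3)=o(1)$. The probability that $Y\notin\mathcal P$ is at most twice this. When $Y\in\mathcal P$, its subgraph $S\setminus D$ is in $\mathcal P$ too.

**From detection to refutation:** Given a graph $X$, run the detector on it and accept if $D=\emptyset$.

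Suppose $X\notin\mathcal P$. Taking $S=X$ and $W=\emptyset$ shows that $D\ne\emptyset$ with probability $1-o(1)$, so $X$ is rejected.

Now let $X$ be distributed as $R_{\varepsilon'}$, with edge probabilities $q_t$. We can generate it as $S\cup W$ with all indicators independent, where $W$ has rates $r_t$ and $S$ has rates $p_t=(q_t-r_t)/(1-r_t)$. Given $X$, each of its edges $e_t$ lies outside $S$ with probability

$$\frac{r_t(1-p_t)}{q_t}=\frac{r_t(1-q_t)}{q_t(1-r_t)}=\varepsilon'.$$

The detector sees only $X$, so $\mathbb E|F|=\varepsilon'\,\mathbb E|D|$. Averaging its guarantee over $S$ gives $(\varepsilon'-\varepsilon)\mathbb E|D|=o(1)$. Thus $X$ is accepted with probability $1-o(1)$. ∎

The converse changes little if the detector is promised independent weak ties with rates exactly $r_t$. Running it on $X\cup W$ for a fresh $W$ gives a refuter at the rates $p_t\ge q_t-r_t$.

Theorem 2 converts thresholds of random graphs into exact limits on precision. Consider the $k$-core, the largest group in which every member has at least $k$ ties inside the group. For $k\ge3$ there is a constant $c_k$, with $c_3\approx3.35$, such that with high probability the $k$-core of $G(n,c/n)$ is empty if $c<c_k$ and nonempty if $c>c_k$ [22].

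**Corollary 1.** *Let all rates equal $d/n$, where $0<d<c_k$, and let $\mathcal P$ be the property of having an empty $k$-core. There is a polynomial-time detector at every level above $d/c_k$. At any level below $d/c_k$ there is no detector, whatever its running time.*

*Proof.* The graph $R_\varepsilon$ has density $(1+o(1))d/(\varepsilon n)$. If $\varepsilon>d/c_k$, computing the core is a refuter. If $\varepsilon<d/c_k$, then $R_\varepsilon\notin\mathcal P$ with high probability, so no refuter exists. Apply Theorem 2. ∎

For ordinary planted problems, we get a reduction with no change in density. It requires the refuter to rule out partial copies of the planted graph as well as complete ones.

**Corollary 2.** *Let $\mathcal H$ be any family of nonempty graphs on the $n$ nodes, and let $\alpha=o(1)$. Suppose the property*

$$|X\cap H|\le\alpha|H|\quad\text{for all }H\in\mathcal H$$

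*has a polynomial-time refuter at level $1$. Then for every $\gamma>0$ there is a polynomial-time algorithm that, given $H\cup W$ for any $H\in\mathcal H$, outputs $D$ with $\mathbb E|D\triangle H|\le(\gamma+o(1))|H|$.*

*Proof.* Fix an integer $m\ge3$ with $2/(m-2)\le\gamma$. The odds of $1-(1-r_t)^m$ are at least $m$ times those of $r_t$. So by adding independent edges, we can raise the edge probabilities of $R_{1/m}$ to $1-(1-r_t)^m$.

Given $X$, add edges in this way. For each present pair $e_t$, draw $m$ independent $\mathrm{Bernoulli}(r_t)$ indicators, conditioned on not all being zero. This defines graphs $X_1,\dots,X_m$ whose union contains $X$. If $X$ is distributed as $R_{1/m}$, each $X_i$ is distributed as $R_1$.

Accept $X$ when the refuter accepts every $X_i$. This is a refuter at level $1/m$ for the same property with $m\alpha$ in place of $\alpha$. Theorem 2 gives a detector at level $2/m$. With $S=H$, it misses $o(|H|)$ ties in expectation. Since $|D|\le|H|+|F|$, it also has $\mathbb E|F|\le 2|H|/(m-2)+o(1)$. ∎

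A central aim of [24] is to avoid deciding in advance which patterns matter. The next theorem achieves this for every pattern that can be refuted within a fixed time bound.

**Theorem 3.** *Fix an integer $k$, a number $\gamma>0$, and $0<\varepsilon<\varepsilon'\le1$. There is a single polynomial-time algorithm with*

$$\mathbb E|F|\le\varepsilon'\,\mathbb E|D|+\gamma+o(1)$$

*and the following guarantee. For every $\mathcal P$ that has a refuter at level $\varepsilon$ running in time $n^k$, we have $\Pr[S\setminus D\in\mathcal P]=1-o(1)$.*

*Proof.* List all randomized programs as $T_1,T_2,\dots$, each stopped after $n^k$ steps. For $j\le\ln n$, estimate the probability that $T_j$ rejects $R_\varepsilon$ by $\hat\delta_j$, as in Theorem 2. Except with exponentially small probability,

$$f=\sum_{j\le\ln n}\frac{\mathbf 1[T_j\text{ rejects}]}{2^j\,\hat\delta_j}$$

is a score with $B=n$. Run Sweep with $\eta$ as before and a constant $K\ge1$ large enough that $5/(\theta K)\le\gamma$. Theorem 1(b) gives the bound on $\mathbb E|F|$.

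By Theorem 1(a), $T_j$ rejects $Y$ with probability at most $2^j(K+3)\hat\delta_j$. If $T_j$ is a refuter for $\mathcal P$, then $j$ is fixed and $\hat\delta_j=o(1)$. So $Y\in\mathcal P$ with probability $1-o(1)$. ∎

### 4.3 Performance of Peel

For motifs we can weaken the assumption on the weak ties. Call $W$ *$r$-spread* if $\Pr[T\subseteq W]\le r^{|T|}$ for every set of pairs $T$. Condition (1) with all rates equal to $r$ implies this. The property survives when an adversary inspects the graph and then deletes weak ties.

**Theorem 4.** *Let $S$ be arbitrary, let $W$ be $r$-spread, and suppose $\kappa=q/(kr)>1$. When Peel stops, $G\setminus D$ contains at most $\mu$ motifs. For each $z>1$, with probability at least $1-2/z$,*

$$|F|\le\frac{3|D|+\ln z}{\ln\kappa}.$$

*In particular, if $\kappa\to\infty$, then $|F|\le o(1)\,|D|$ with high probability.*

*Proof.* The first claim is the stopping rule. For the second, we compare the run on $G$ with a run on $S$ alone.

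Put $Z(X)=\sum_{J\subseteq X}\lambda_J$, which is positive and increasing in $X$. Each motif $H$ has $\lambda_H\ge1$, so $Z(X)\ge2\mu$ whenever a round is played. The set $J$ is therefore chosen with probability

$$\frac{\lambda_J}{Z(X)-\mu}\le\frac{2\lambda_J}{Z(X)}.$$

Fix disjoint nonempty sets $J_1,\dots,J_j$. Write $I_i=J_i\cap S$, $T_i=J_i\setminus S$ and $S_i=S\setminus(I_1\cup\dots\cup I_{i-1})$. The algorithm can choose this sequence only if $W$ contains every $T_i$, which has probability at most $\prod_i r^{|T_i|}$. In round $i$, its current graph contains $S_i$. So the sequence is chosen with probability at most

$$\prod_{i=1}^j\frac{2\lambda_{I_i\cup T_i}\,r^{|T_i|}}{Z(S_i)}.$$

For every $I$, the binomial theorem gives

$$\sum_{T:\,T\cap I=\emptyset}\lambda_{I\cup T}(\kappa r)^{|T|}=\sum_{H\in\mathcal H,\ H\supseteq I}(q+\kappa r)^{|H\setminus I|}\le\Big(1+\frac1k\Big)^k\lambda_I\le e\lambda_I .$$

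Let $L$ be the number of rounds. Summing first over the sets $T_i$, we get

$$\mathbb E\big[\kappa^{|F|}\,\mathbf 1[L=j]\big]\le(2e)^j\sum_{I_1\subseteq S_1}\cdots\sum_{I_j\subseteq S_j}\ \prod_{i=1}^j\frac{\lambda_{I_i}}{Z(S_i)}=(2e)^j .$$

Hence $\mathbb E\big[\kappa^{|F|}(4e)^{-L}\big]\le2$. The bound follows from Markov's inequality, since $L\le|D|$ and $\ln(4e)<3$. For the last claim, take $z=\ln\kappa$ and note that $F$ is empty when $D$ is. ∎

This gives a worst-case account of the role of squares. Take $r=(\ln n)/n$ as in [24], take $q=(\ln n)^2/n$, and let $\mathcal H$ consist of all cycles of length at most a constant $k$. Peel then has precision $1-o(1)$ for every $S$.

Apart from at most $(\ln n)^{2k}$ ties in the whole network, the missed ties form a graph with no such cycle. By the Moore bound [1], this graph has $O(c^{1+1/\lfloor k/2\rfloor})$ edges on any $c$ nodes. The exponent is $2$ for triangles, $3/2$ for squares, still $3/2$ for pentagons, and $4/3$ for hexagons.

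The communities of [24] have $\Theta(c^{3/2})$ ties, which is exactly the boundary for squares. With hexagons, and apart from the same few exceptions, we miss an $O(c^{-1/6})$ fraction of every community of that density, however the communities overlap.

### 4.4 Arbitrarily Overlapping Communities

**Theorem 5.** *Fix $\beta,\zeta>0$ with $\beta+\zeta<1$, and let all rates equal $r=n^{\beta-1}$. There are a constant $C$ and a polynomial-time algorithm such that, for every $S$ and every $W$ satisfying (1), the following hold with probability $1-o(1)$.*

*(a) $|F|\le2n^{-\zeta/4}|D|+C\ln n$, and the same holds for $F_v$ and $D_v$ at every node $v$.*

*(b) In every node set $U$, the number of missed strong ties is at most*

$$C\min\Big\{|U|^{1+\beta+\zeta},\ \ n^{\zeta}\big(\sqrt{nr}\,|U|+r|U|^2\big)\Big\}.$$

*If $W$ is only $r$-spread, Peel achieves the first bound in (b) in polynomial time, with $|F|\le o(1)\,|D|$ with high probability.*

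We use two published results.

**Lemma 4** (Janzer, Sudakov and Tomon [16, Theorem 1.4]). *For all $\sigma>2$ and $\xi>0$ there is an $h$ such that, for all large $m$, every $m$-node graph of average degree at least $m^{1-2/\sigma+\xi}$ has a subgraph on at most $h$ nodes with average degree at least $\sigma$.*

**Lemma 5** (Lei and Rinaldo [21, Theorem 5.2]). *There is a constant $C_0$ such that, if $nq\ge\ln n$, the adjacency matrix $A$ of $G(n,q)$ satisfies $\|A-\mathbb EA\|\le C_0\sqrt{nq}$ with probability $1-o(1)$.*

*Proof of Theorem 5.* Take $\varepsilon=n^{-\zeta/4}$. Then $R_\varepsilon=G(n,q)$ with $q=(1+o(1))n^{\beta+\zeta/4-1}$. Let $\sigma=2/(1-\beta-\zeta/2)$, and take $h$ from Lemma 4 with $\xi=\zeta/2$. Let $\mathcal H$ consist of the nonempty edge sets that touch at most $h$ nodes and have average degree at least $\sigma$ on those nodes. Since $nq^{\sigma/2}=n^{-\Omega(1)}$, their expected number in $G(n,q)$ is

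$$\mu\le2^{h^2}\sum_{i=1}^{h}\big(nq^{\sigma/2}\big)^i=o(1).$$

Consider the test that accepts a graph if it contains no member of $\mathcal H$ and its adjacency matrix satisfies

$$\|A-q(\mathbf 1\mathbf 1^{\top}-I)\|\le C_0\sqrt{nq}.$$

This test runs in polynomial time, and it accepts $R_\varepsilon$ with probability $1-o(1)$. In an accepted graph, every set $U$ spans $O(|U|^{1+\beta+\zeta})$ edges, by Lemma 4. Evaluating the quadratic form of $A$ at the indicator of $U$ shows that it also spans at most $q|U|^2+C_0\sqrt{nq}\,|U|$ edges.

Build a score and $K$ from this test as in Theorem 2, and run Sweep with $\eta=1$. With probability $1-o(1)$ the graph $Y$ is accepted, which gives (b). Here $K\le\lceil\sqrt n\rceil$ and $\theta\to1/8$, so Theorem 1(c) with $z=n^3$ gives (a).

For spread $W$, run Peel with $\mathcal H$ and $q$. Since $\mu<1$, no member of $\mathcal H$ remains, and Lemma 4 applies. Since $\kappa=n^{\Omega(1)}$, Theorem 4 gives the precision. ∎

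Thus every group $U$ with at least $|U|^{1+\beta+2\zeta}$ strong ties has all but a $C|U|^{-\zeta}$ fraction of them detected. The algorithm is told nothing about the groups.

The exponent cannot be lowered without breaking a standard conjecture. Let $c\le\sqrt n$ be a fixed power of $n$, and let $\zeta>0$ be small. The planted dense subgraph conjecture [9] says that no polynomial-time algorithm distinguishes $G(n,n^{\beta-1})$ from the same graph with $G(c,c^{\beta-1-\zeta})$ planted in it. It is supported by low-degree and sum-of-squares lower bounds [10, 17].

Suppose a polynomial-time detector at a constant level below $1$ missed at most $c^{1+\beta-2\zeta}$ ties in every set of $c$ nodes. Theorem 2(b) would give a refuter that accepts $G(n,n^{\beta-1})$ with high probability. The planted set spans $\Omega(c^{1+\beta-\zeta})$ edges with high probability, so the refuter would reject the planted graph with probability at least $1/2-o(1)$. This contradicts the conjecture.

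## 5. Conclusion

When weak ties are random, the limits of strong tie detection in arbitrary networks depend only on the noise. A structure can be extracted exactly when it can be refuted in a denser copy of that noise, and the available increase in density determines the precision. For dense communities, motifs of bounded size already reach the conjectured limit.

Several questions remain. Our running times are polynomial but large, and we have not tested the algorithms on data. Weak ties that are themselves heavily clustered fall outside the useful range of our assumptions. Finally, Theorem 4 tolerates adversarial deletion of weak ties only for motif properties, and we do not know whether a version of Theorem 2 holds under such deletions.

## References

[1] N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 2002.

[2] P. Anderson, P. Manohar, and J. Xu. Certifiable near-optimality: A simple framework for unifying search and refutation for (semi)random CSPs. arXiv:2609.38367.

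[3] S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck. Finding overlapping communities in social networks: Toward a rigorous approach. In *EC*, 2012.

[4] A. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. In *COLT*, 2021.

[5] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*, 2010.

[6] G. Bresler and T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. In *COLT*, 2023.

[7] A. Carpentier, C. Giraud, and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv:2511.21526.

[8] B. Chin, E. Mossel, Y. Sohn, and A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. In *COLT*, 2025.

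[9] E. Chlamtáč and P. Manurangsi. Sherali–Adams integrality gaps matching the log-density threshold. arXiv:1804.07842.

[10] A. Dhawan, C. Mao, and A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

[11] J. Ding, Y. Wu, J. Xu, and D. Yang. Consistent recovery threshold of hidden nearest neighbor graphs. arXiv:1911.08004.

[12] O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*, 2020.

[13] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.

[14] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[15] W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897.

[16] O. Janzer, B. Sudakov, and I. Tomon. Small subgraphs with large average degree. *Combinatorica*, 2024. Numbering as in arXiv:2207.02170.

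[17] C. Jones, A. Potechin, G. Rajendran, and J. Xu. Sum-of-squares lower bounds for densest $k$-subgraph. In *STOC*, 2023.

[18] P. Kothari and R. Livni. Agnostic learning by refuting. In *ITCS*, 2018.

[19] P. Kothari, S. Vempala, A. Wein, and J. Xu. Is planted coloring easier than planted clique? In *COLT*, 2023.

[20] D. Lee, F. Pernice, A. Rajaraman, and I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

[21] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 2015.

[22] B. Pittel, J. Spencer, and N. Wormald. Sudden emergence of a giant $k$-core in a random graph. *Journal of Combinatorial Theory, Series B*, 1996.

[23] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.

[24] R. Rotabi, K. Kamath, J. Kleinberg, and A. Sharma. Detecting strong ties using network motifs. In *WWW Companion*, 2017.

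[25] S. Vadhan. On learning vs. refutation. In *COLT*, 2017.

[26] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[27] A. Yao. Theory and applications of trapdoor functions. In *FOCS*, 1982.
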